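# NONPARAMETRIC ESTIMATION FOR NOISY PURE JUMP LÉVY PROCESSES: THE CRITICAL NOISE LEVEL FOR SYMMETRIC ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pure jump Lévy process is sampled $n$ times with a fixed step. Each observation carries an i.i.d. centered error of level $\delta$, whose law is unknown and has a bounded moment of order $q\ge 2$. We determine how large $\delta$ may be before every estimator of the Lévy density that is symmetric in the increments loses the noiseless rate. On Sobolev classes with polynomially decaying or non-decaying characteristic function, we obtain the minimax $\mathbb L^2$-risk of symmetric estimators, up to constants, for all $n\ge2$ and $\delta\le1$. For $q=2$ and regularity $a>1/2$, it is $n^{-2a/(2a+1)}+\delta^{8a/(2a+3)}$. In this case the Fourier estimator of Comte and Genon-Catalot, with a suitable cutoff, is optimal among symmetric estimators, and an estimator using the time order tolerates polynomially more noise.

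**Keywords.** Lévy processes. Low frequency data. Minimax lower bounds. Noisy observations. Permutation invariance.

## 1. Introduction

Lévy processes are standard models for prices and other quantities that move by jumps. When the data are exact, the nonparametric estimation of their jump measure from a discrete sample is well understood (see *e.g.* Neumann and Reiss (2009), Kappus (2015) and the references therein). Less is known about the effect of measurement errors.

Let $(L_t)$ have characteristic function
$$\psi_t(u)=\exp\Big(t\int(e^{iux}-1)\nu(x)dx\Big),\qquad \int|x|\nu(x)dx<\infty .$$
The function to be estimated is $g(x)=x\nu(x)$. The step $\Delta>0$ is fixed, and the data are the noisy increments
$$V_k=Z_k+\delta\eta_k,\qquad Z_k=L_{k\Delta}-L_{(k-1)\Delta},\qquad \eta_k=\varepsilon_k-\varepsilon_{k-1},\qquad k=1,\dots,n. \tag{1}$$
The $\varepsilon_k$ are i.i.d., centered and independent of $(L_t)$, and their law is unknown.

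Comte and Genon-Catalot (2010, Section 4.1) ask for which $\delta$ the procedure designed for $\delta=0$ remains valid, and they obtain the sufficient condition $\delta\le1/n$. Our aim is to give a necessary and sufficient condition which covers all procedures of this kind. Call an estimator *symmetric* if it is invariant under permutations of $V_1,\dots,V_n$. When $\delta=0$, the increments are i.i.d., and averaging an estimator over permutations never increases its quadratic risk. Symmetric estimators are therefore a natural formalization of "procedures designed for $\delta=0$". They include every function of the empirical characteristic function, whatever the bias correction applied to it.

Suppose that $g$ has Sobolev regularity $a$, that $|\psi_1(u)|\asymp(1+|u|)^{-\beta}$ and that $\mathbb E|\varepsilon_1|^q\le1$ for some $q\ge2$. We prove that the minimax risk of symmetric estimators has order
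$$n^{-2a/(2a+2\beta\Delta+1)}+\delta^{2a\kappa},\qquad \kappa=\frac{q}{q+(a-1/2)_+}. \tag{2}$$
The main contribution is the lower bound. The $V_k$ are dependent, so it is not enough to find two models that give the same law to $V_1$. A large error produces two nearly opposite increments, and such pairs leave a trace in the unordered sample. We blur the pairs with a second component of the noise. For $1/2<a\le 11/6$, we also cancel what remains of their trace by a random perturbation of the Lévy density.

Let us situate this result. Vetter (2014) estimates tail integrals of the Lévy measure from noisy high frequency data by pre-averaging. Garnier (2024) gives upper bounds for noisy compound Poisson processes observed through independent trajectories. Both methods use the time structure of the data. Small noise asymptotics for i.i.d. deconvolution are studied in Delaigle (2008). For exact data, the first term of (2) is shown to be optimal on closely related classes by Kappus (2015). To our knowledge, no lower bound involving $\delta$ has been published for the present problem. The information left in shuffled dependent data is the subject of the broken sample problem (Bai and Hsing (2005), Jiao, Wu and Xu (2025)). These authors use orthogonal expansions to compare shuffled i.i.d. pairs with an independent sample. We also use such an expansion, but we have to compare two mixtures of dependent sequences.

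Section 2 gives the notations and assumptions. Section 3 defines three estimators and bounds their risks. Section 4 contains the lower bound, the critical noise level and examples. Section 5 gives concluding remarks. Proofs are in Section 6, and the auxiliary results are proved in the Appendix.

## 2. Notations and assumptions.

We write $F^*(u)=\int e^{iux}F(x)dx$, and $\star$ for convolution. The $\mathbb L^2$-norm is $\|\cdot\|$, the $\mathbb L^1$ or total variation norm is $\|\cdot\|_1$, and $\|F\|_{(a)}^2=\int(1+u^2)^a|F^*(u)|^2du$. For a random variable $X$, set $\phi_X(u)=\mathbb Ee^{iuX}$ and $\theta_X=-i\phi_X'$.

For $a>0$, $\beta\ge0$ and $M>0$, let $\mathcal G$ be the set of functions $g(x)=x\nu(x)$, with $\nu\ge0$, such that

(G1) $\|g\|_{(a)}^2\le M$,

(G2) $\int(|x|+x^4)\nu(x)dx\le M$,

(G3) $\big|\ln|\psi_1(u)|+\frac\beta2\ln(1+u^2)\big|\le M$ for all $u$.

We assume throughout that the Gamma Lévy density $\nu_\beta(x)=\beta x^{-1}e^{-x}1_{x>0}$ satisfies (G1) and (G2) with strict inequalities. This is no restriction if $\beta=0$. If $\beta>0$, it means that $a<1/2$ and that $M$ is large enough. Note that $\mathcal G$ is empty when $\beta>0$ and $a\ge1/2$, because then $|\ln\psi_1(u)|\le\int_0^{|u|}|g^*|=O(\sqrt{\ln|u|})$.

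For $q\ge2$, let $\mathcal E_q$ be the set of noise laws with $\mathbb E\varepsilon_1=0$ and $\mathbb E|\varepsilon_1|^q\le1$. We study
$$\mathcal R(n,\delta)=\inf_{\hat g\ \mathrm{symmetric}}\ \sup_{\mathcal G\times\mathcal E_q}\mathbb E\|\hat g-g\|^2 .$$
The estimators may depend on $\delta$ and on $(a,\beta,M,q,\Delta)$. The positive constants $c,C$ depend on these last five parameters only, and may change from line to line.

## 3. Estimators and risk bounds for a fixed cutoff parameter.

For a sample $X=(X_1,\dots,X_N)$, put
$$\hat\phi_X(u)=\frac1N\sum_ke^{iuX_k},\qquad\hat\theta_X(u)=\frac1N\sum_kX_ke^{iuX_k},\qquad \hat D_X=\frac{\hat\theta_X}{\hat\phi_X}1_{|\hat\phi_X|>N^{-1/2}} .$$
Let $V'$ be the sample $(V_k+V_{k+1})_{k<n}$. Let $\Pi_mF$ be the polynomial of degree at most $\lceil q\rceil-2$ which is closest to $F$ in $\mathbb L^2([\pi m,2\pi m])$. We define three estimators through their Fourier transforms. These vanish outside $[-\pi m,\pi m]$, and on this interval
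$$\hat g_m^*=\frac{\hat D_V}{\Delta},\qquad \tilde g_m^*=\frac{\hat D_V-\Pi_m\hat D_V}{\Delta},\qquad \check g_m^*=\frac{\hat D_{V'}-\hat D_V}{\Delta}.$$

The first one is the low frequency estimator of Comte and Genon-Catalot for exact data, applied unchanged to noisy data. The second one removes a polynomial fitted at high frequencies, in the spirit of Belomestny and Reiss (2006). Both are symmetric. The third one is not. It eliminates the noise by comparing two time lags, as in Garnier (2024), and serves as a benchmark.

**Proposition 3.1.** *Let $n\ge2$, $\delta\in[0,1]$ and $1\le4\pi m\le\min(n^{1/(2a+2\beta\Delta+1)},1/\delta)$. Set $r_{n,m}=m^{-2a}+m^{2\beta\Delta+1}/n$. Uniformly on $\mathcal G\times\mathcal E_q$,*
$$\mathbb E\|\hat g_m-g\|^2\le C(r_{n,m}+\delta^4m^3),\qquad \mathbb E\|\tilde g_m-g\|^2\le C(r_{n,m}+\delta^{2q}m^{2q-1}).$$
*If $\beta=0$, then also $\mathbb E\|\check g_m-g\|^2\le Cr_{n,m}$.*

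Under a fourth moment condition on the noise, the first bound can be deduced from Proposition 4.1 of Comte and Genon-Catalot (2010), for a variant of $\hat g_m$ whose denominator uses even indices only.

## 4. Lower bound and critical noise level.

The next theorem shows that no symmetric estimator improves on these rates. Recall that $\kappa$ is defined in (2).

**Theorem 4.1.** *Fix $\Delta>0$, $q\ge2$, and $(a,\beta,M)$ as in Section 2. For all $n\ge2$ and $\delta\in[0,1]$,*
$$c\big(n^{-2a/(2a+2\beta\Delta+1)}+\delta^{2a\kappa}\big)\le\mathcal R(n,\delta)\le C\big(n^{-2a/(2a+2\beta\Delta+1)}+\delta^{2a\kappa}\big).$$
*With $4\pi m=\min(n^{1/(2a+2\beta\Delta+1)},\delta^{-\kappa})$, the upper bound is attained by $\tilde g_m$, and also by $\hat g_m$ if $q=2$ or $a\le1/2$. For $q=2$, the lower bound remains true when the noise is known to have variance exactly one.*

Comparing the two terms, and using the last bound of Proposition 3.1, we get the critical level.

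**Corollary 4.1.** *Under the same assumptions, symmetric estimators can keep the noiseless rate on $\mathcal G\times\mathcal E_q$ if and only if $\delta=O(\delta_n^*)$, where*
$$\delta_n^*=n^{-1/(2a+2\beta\Delta+1)}\quad\text{if }a\le\tfrac12,\qquad\qquad\delta_n^*=n^{-\frac{2q+2a-1}{2q(2a+1)}}\quad\text{if }a>\tfrac12 .$$
*For $a>1/2$, the non-symmetric estimator $\check g_m$ keeps this rate up to the larger level $\delta=n^{-1/(2a+1)}$.*

Thus the condition $\delta\le1/n$ can be relaxed by a power of $n$ on every class. It is nevertheless the best power condition valid for all classes at once, as is seen by taking $\beta=0$ and $a\to0$. With only a variance assumption, no amount of regularity allows a symmetric estimator to tolerate $\delta=n^{-1/4}$ when $\beta=0$.

**Examples.** Table 1 gives the exponents for classes containing some usual processes, when $a$ increases to the supremum of the regularities of the process.

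| Process | Supremum of $a$ | Exponent in $1/\delta_n^*$ | Exponent sufficient for $\check g_m$ |
|---|---|---|---|
| Gamma, shape $\beta$ | $1/2$ | $1/(2\beta\Delta+2)$ | not covered |
| Compound Poisson, uniform jumps | $1/2$ | $1/2$ | $1/2$ |
| Compound Poisson, exponential jumps | $3/2$ | $3/8$ | $1/4$ |
| Compound Poisson, Gaussian jumps | $\infty$ | $1/4$ | $0$ |

Table 1. Limiting exponents of the admissible noise level, for $q=2$.

**Remark 4.1.** Equality of marginal laws does not give a lower bound. Take $\Delta=1$ and an integrable $\nu$, and let $\delta\varepsilon_1$ be compound Poisson with a nonzero even Lévy density $\rho$. Then $V_1$ has the law of an exact increment with Lévy density $\nu+2\rho$. But the event $V_k=-V_{k+1}\neq0$ has positive probability in the noisy model, while the exact model almost surely has no opposite nonzero increments. A symmetric test separates the two models.

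**Remark 4.2.** The noise laws used for the lower bound have a finite fourth moment and satisfy $\phi_\eta\ge c$ on $[-\pi,\pi]$. They therefore fulfill the noise assumptions of Comte and Genon-Catalot (2010, Corollary 4.2).

## 5. Concluding remarks

We have determined the noise level at which symmetric estimators lose the noiseless rate, and their optimal rate beyond that level. For $a>1/2$, the order of the increments is useless for exact data, but it is needed to do better than (2) with noisy data.

The step $\Delta$ is fixed in all our statements, and the cutoffs are not data-driven. The lower bound concerns symmetric estimators only, and we make no claim about the optimality of $\check g_m$ for $\delta\gg n^{-1/(2a+1)}$. The constants in Lemma 6.1 below deteriorate as $\Delta\to0$, so the high frequency case requires a separate study.

## 6. Proofs

Replacing $(\nu,\beta)$ by $(\Delta\nu,\Delta\beta)$ only changes the constants in (G1)–(G3). We therefore take $\Delta=1$, and we write $\xi_k=\delta\varepsilon_k$.

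### 6.1. Proof of Proposition 3.1 and of the upper bound in Theorem 4.1.

Let $|u|\le2\pi m$. Then $|\delta u|\le1/2$ and $\phi_\eta(\delta u)\ge1-\delta^2u^2\ge3/4$. Hence
$$|\phi_V(u)|\ge cm^{-\beta},\qquad \frac{\theta_V}{\phi_V}=g^*+\lambda,\qquad \lambda(u)=-i\delta(\ln\phi_\eta)'(\delta u).$$
In particular $|\theta_V/\phi_V|\le C$ and $n|\phi_V|^2\ge cn^{c}$. We claim that
$$\mathbb E|\hat D_V(u)-g^*(u)-\lambda(u)|^2\le Cm^{2\beta}/n. \tag{3}$$
Since $|\hat D_V|^2\le\sum_kV_k^2$, we may assume that $n$ is large. On the event $\Omega=\{|\hat\phi_V-\phi_V|\le|\phi_V|/2\}$, the truncation is inactive and
$$|\hat D_V-\theta_V/\phi_V|\le C\big(|\hat\theta_V-\theta_V|+|\hat\phi_V-\phi_V|\big)/|\phi_V| .$$
Both deviations have second moment at most $C/n$, by finite dependence.

On $\Omega^c$, the centered sum defining $\hat\phi_V-\phi_V$ still exceeds $|\phi_V|/4$ in modulus after deleting the few terms that depend on $V_k$. The latter event is independent of $V_k$. By Hoeffding's inequality on the residue classes modulo 3, its probability is at most $Ce^{-cn^c}$. So $\Omega^c$ contributes at most $Cne^{-cn^c}$, and (3) follows.

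If $\beta=0$, the same argument applies to the 2-dependent sample $V'$, for which $\theta_{V'}/\phi_{V'}=2g^*+\lambda$. We also have $|\lambda(u)|\le C\delta^2|u|$ and $\int_{|u|>\pi m}|g^*|^2\le Cm^{-2a}$. Parseval's formula now gives the bounds for $\hat g_m$ and $\check g_m$.

On $[-1/2,1/2]$, the function $\ln\phi_\eta$ has $\lceil q\rceil-1$ derivatives, and the last one is Hölder of order $q+1-\lceil q\rceil$, uniformly on $\mathcal E_q$. So $\lambda$ is a polynomial of degree at most $\lceil q\rceil-2$ plus a remainder bounded by $C\delta^q|u|^{q-1}$. The operator $\mathrm{Id}-\Pi_m$ annihilates the polynomial. By scaling and equivalence of norms in finite dimension,
$$\|\Pi_mF\|_{\mathbb L^2([-\pi m,\pi m])}\le C\|F\|_{\mathbb L^2([\pi m,2\pi m])}.$$
Applying this to $g^*$, to the remainder and to the error in (3) gives the bound for $\tilde g_m$.

Finally, $1\le4\pi m\le\delta^{-\kappa}$ implies $\delta^{2q}m^{2q-1}\le Cm^{-2a}$. If $a\le1/2$, it also implies $\delta^4m^3\le Cm^{-2a}$. This gives the upper bound in Theorem 4.1. □

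### 6.2. Tools for the lower bound.

We use two elementary facts. First, $x(\nu_\beta+\rho)\in\mathcal G$ whenever $\rho\ge0$ and $\|x\rho\|_{(a)}+\int(1+x^4)\rho$ is small enough. Second, suppose that the Lévy density of an infinitely divisible variable $X$ moves in an integrable direction $\rho$. Then, for bounded measurable $\Phi$, the derivative of $\mathbb E\Phi(X)$ is
$$\int\mathbb E[\Phi(X+x)-\Phi(X)]\rho(x)dx. \tag{4}$$
This follows from the series of the convolution exponential, which converges in total variation.

Let $w$ be the probability density proportional to $(1+x^2)^{-3}$, and let $w_h=h^{-1}w(\cdot/h)$. Given $0<d\le h\le1$ and $0\le p\le1$, set
$$W=w+pw_h,\qquad\omega(x)=(1+|x|/h)^3,\qquad B=1+p/h,\qquad\Gamma^2=2/(dB)\ge1 .$$
For a function $\sigma$ on $\mathbb R^j$ and a positive weight $Q$, write $\|\sigma\|_Q^2=\int\sigma^2/Q^{\otimes j}$. We have $\omega(x+y)\le\omega(x)\omega(y)$, and the following facts, checked in the Appendix.

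(W1) $W(x-y)\le C\omega(y)^2W(x)$. Hence $1/W\le C\omega^2/B$ and $\|\sigma(\cdot-y)\|_W\le C\omega(y)\|\sigma\|_W$.

(W2) $w_{h'}\star w_h\le Cw_h$ for $h'\le h$. A compound Poisson law with Lévy density between $cW$ and $CW$ is the sum of an atom at $0$ and a density between $c'W$ and $C'W$.

(W3) Convolution in one coordinate with a compound Poisson law whose Lévy density is at most $CW$ is bounded for $\|\cdot\|_W$.

We shall consider models satisfying the following assumption.

(A) $Z_1=Z'+Z''$, where the two terms are independent and $Z''$ is compound Poisson with Lévy density between $cW$ and $CW$. Moreover $\mathbb E\omega(Z')^2+\mathbb E\omega(\xi_1)^2\le C$, and $\xi_1$ has a density $\mu$ such that $\mu(x)\le C\mu(y)$ whenever $|x-y|\le d$.

Under (A), fix a constant $R\ge1$ such that $\mathbb P(|Z'|>Rh)+\mathbb P(|\xi_1|>Rh)\le1/4$. Let $Q$ be the density of $V_1$ given $|\xi_0|,|\xi_1|\le Rh$. By (W1) and (W2), $Q\ge cW$.

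For a signed measure on $\mathbb R^j$, $\mathrm{Sym}$ denotes the average over permutations of the coordinates. The next lemma says that a local modification of the sample is seen by symmetric statistics essentially through its first nonzero marginals.

**Lemma 6.1.** *Assume* (A), *and fix an integer $s\ge1$. Let $S\subset\{1,\dots,n\}$ have at most four elements. Let $\Lambda$ be a signed measure on the vectors $x\in\mathbb R^n$ that vanish outside $S$, with $|\Lambda|_\omega:=\int\prod_{k\in S}\omega(x_k)\,|\Lambda|(dx)<\infty$. Put*
$$\mathfrak m=\int\mathrm{Law}(V+x)\,\Lambda(dx),$$
*and let $\mathfrak m_A$ be its marginal on the coordinates in $A$. Suppose that $\mathfrak m_A=0$ whenever $0\le|A|<s$. If $n\ge2$ and $\Gamma\ln n/\sqrt n$ is small enough, then*
$$\|\mathrm{Sym}\,\mathfrak m\|_1\le Cn^{-s/2}\Big\|\sum_{|A|=s}\mathrm{Sym}\,\mathfrak m_A\Big\|_Q+C|\Lambda|_\omega\Big(\frac{\Gamma\ln n}{\sqrt n}\Big)^{s+1}.$$
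*The constants depend only on $s$ and on the constants in* (A).

The proof is in the Appendix. The lower bound in Theorem 4.1 is the combination of the three bounds that follow.

### 6.3. Proof of the bound $\mathcal R\ge cn^{-2a/(2a+2\beta+1)}$.

This step is classical, and we include it to cover our classes. Adding a noise of fixed law, say Gaussian, is a randomization. We may therefore assume that the $Z_k$ are observed.

Take a nonzero $\zeta\in C_c^\infty(0,1)$ with $\int x^i\zeta=0$ for $0\le i\le\beta+3$, and let $m=\lceil n^{1/(2a+2\beta+1)}\rceil$. For $\tau\in[0,1]^m$, consider the Lévy density
$$\nu_\beta+c_0w+\sum_{j=m}^{2m-1}\tau_j\zeta_j,\qquad\zeta_j(x)=c_1m^{-a}\zeta(mx-j).$$
Interpolation between integer orders gives $\|x\sum\tau_j\zeta_j\|_{(a)}\le Cc_1$. So these densities define elements of $\mathcal G$ when $c_0$ and $c_1/c_0$ are small.

The corresponding law $P_\tau$ of $Z_1$ dominates $cw(x)dx$, and $\partial_{\tau_j}P_\tau=P_\tau\star\zeta_j$. By (W3) with $p=0$, Parseval's formula and the vanishing moments of $\zeta$,
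$$\|P_\tau\star\zeta_j\|_w^2\le C\sum_{k=0}^3\int\big|\partial_u^k[(1-iu)^{-\beta}\zeta_j^*(u)]\big|^2du\le Cc_1^2m^{-2a-2\beta-1}.$$
Adjacent vertices of the cube thus give laws at $\chi^2$-divergence at most $Cc_1^2/n$. The functions $x\zeta_j$ have disjoint supports and squared norms at least $cm^{-2a-1}$. Assouad's lemma (Tsybakov (2009), Section 2.7) gives $\mathcal R\ge cm^{-2a}$. □

### 6.4. Proof of the bound $\mathcal R\ge c\delta^{2a}$, for every $a>0$.

By Section 6.3, we may assume that $n$ is large and that $\delta\ge n^{-1/(2a+1)}$. For an integer $l$ with $4l>q+7$, the even function
$$\Big(\frac{\sin x}{x}\Big)^{4l}+\Big(\frac{\cos x}{x^2-\pi^2/4}\Big)^{2l}$$
is comparable to $(1+|x|)^{-4l}$ and has a compactly supported Fourier transform. Let $\varepsilon_1$ be the sum of five independent variables with density proportional to it, rescaled so that $\mathbb E|\varepsilon_1|^q=1$. Then $\phi_\varepsilon\ge(1-\pi^2/10)^5$ on $[-\pi,\pi]$, and $\phi_\varepsilon$ vanishes outside some interval $[-u_0,u_0]$.

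Fix $s$ with $(s+1)a>2a+1$. Take a nonzero real Schwartz function $\zeta$ with $\zeta^*$ supported in $[-1,1]$, and set
$$\rho(x)=c_1\delta^a\cos\big((su_0+2)x/\delta\big)\zeta(x).$$
For $c_0$ and $c_1/c_0$ small, the Lévy densities $\nu_\beta+c_0w+t\rho$, $t\in[0,1]$, define elements of $\mathcal G$. They satisfy (A) with $h=1$, $p=0$, $d=\delta$ and $Z'$ the Gamma part. Moreover $\|x\rho\|^2=c\delta^{2a}$.

Let $(e_k)$ be the canonical basis of $\mathbb R^n$. Since $\int\rho=0$, (4) gives
$$\partial_t\mathrm{Law}_t(V)=\sum_{k=1}^n\int\mathrm{Law}_t(V+xe_k)\rho(x)dx .$$
We check that the $k$-th term has zero marginal on every $A$ with $|A|\le s$. This is clear if $k\notin A$. Otherwise, let $i$ be the first index of the maximal interval of $A$ containing $k$. The characteristic function of $V_A$ at $(v_j)_{j\in A}$ contains the factor
$$\phi_\xi(-v_i)\phi_\xi(v_i-v_{i+1})\cdots\phi_\xi(v_{k-1}-v_k).$$
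It therefore vanishes unless $|v_k|\le su_0/\delta$, and in that case $\rho^*(v_k)=0$.

Lemma 6.1 now yields
$$\|\mathrm{Sym}(\mathrm{Law}_1(V)-\mathrm{Law}_0(V))\|_1\le Cn\big(n^{-a/(2a+1)}\ln n\big)^{s+1}\longrightarrow0 .$$
Le Cam's two-point argument gives the bound. □

This proves Theorem 4.1 when $a\le1/2$. It also proves it for any $a$ when $\delta$ is bounded away from zero.

### 6.5. Proof of the bound $\mathcal R\ge c\delta^{2a\kappa}$, for $a>1/2$ and small $\delta$.

Here $\beta=0$. Put $\alpha=a-1/2$ and, for a small $h>0$,
$$p=c_0h^\alpha,\qquad d=h\sqrt p,\qquad n_h=h^{-2a-1}=\frac{c_0^2}{(hp)^2},\qquad D=\frac{p}{B\sqrt{hd}}=\frac{p^{3/4}}{h+p}.$$
We shall take $h=c\delta^\kappa$ and prove that $\mathcal R\ge ch^{2a}$. By Section 6.3, we may assume that $n\ge n_h$. Below, $o(1)$ refers to $h\to0$ and is uniform in $n\ge n_h$ and in all other variables.

**Step 1. The models.** Let $r_0\neq r_1$ be smooth even probability densities, supported in $[-1,1]$, with the same variance. For $t\in[0,1]$, set
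$$\rho_t(x)=h^{-1}[(1-t)r_0+tr_1](x/h),\qquad\dot\rho=\rho_1-\rho_0 .$$
Let $O_t$ be the compound Poisson law with Lévy density $p\rho_t$. Let $f$ be the density with $f^*(u)=(1+d^2u^2)^{-l}$, where the integer $l\ge1$ depends only on $a$ and is chosen in Step 4. The noise $\xi_1$ has density
$$\mu=f\star O_t .$$
We have $\mathbb E|\xi_1|^q\le C(d^q+ph^q)\le C_1h^{q+\alpha}$. When $q=2$, we can choose $C_1$ so that $\mathbb E\xi_1^2=C_1h^{2+\alpha}$ for all $t$. Define $h$ by $C_1h^{q+\alpha}=\delta^q$. Then $h=c\delta^\kappa$ and the noise law belongs to $\mathcal E_q$. It has unit variance if $q=2$.

Let $\mathbb H$ be the Hilbert space of real functions $\vartheta$ that vanish outside $[-2,2]$ and have $\|\vartheta\|_{(a)}<\infty$. Since $a>1/2$, there is $c_1>0$ such that $\|\vartheta\|_{(a)}\le c_1$ implies $|\vartheta|\le w/2$ and $\|x\vartheta\|\le\|x(r_1-r_0)\|/2$. For such $\vartheta$, put
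$$\nu_{t,\vartheta}=c_0w+pw_h+2p\rho_{1-t}+\frac ph\vartheta(\cdot/h),\qquad g_{t,\vartheta}=x\nu_{t,\vartheta}.$$
For any $F$, we have $\|x\frac phF(\cdot/h)\|_{(a)}\le ph^{-\alpha}\|xF\|_{(a)}=c_0\|xF\|_{(a)}$. Hence $g_{t,\vartheta}\in\mathcal G$ once $c_0$ is fixed small enough. Moreover, for all such $\vartheta,\vartheta'$,
$$\|g_{0,\vartheta}-g_{1,\vartheta'}\|\ge p\sqrt h\,\|x(r_1-r_0)\|=ch^a . \tag{5}$$

Assumption (A) holds with $Z'=0$. Indeed, $\mu$ has a Laplace convolution factor, so that $\mu(x)\le e^{|x-y|/d}\mu(y)$.

From $f\le Cw_d$ and (W2), we get $\mu\le f+Cpw_h$, and hence $\mu(x)\le Cpw_h(x)$ for $|x|>h$. Let $P$ be the density of $V_1$. Splitting according to whether both $|\xi_0|$ and $|\xi_1|$ are at most $Rh$, and using (W1) and (W2), we obtain
$$P\le Q+CW\le CQ. \tag{6}$$

**Step 2. The derivative in $t$.** Let $\Phi$ be symmetric with $|\Phi|\le1$, and let $G(t,\vartheta)=\mathbb E_{t,\vartheta}\Phi(V)$. Write $\nabla_k^x\Phi(v)=\Phi(v+xe_k)-\Phi(v)$. For a signed measure $\Lambda$ on $\mathbb R^2$, set
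$$T_{ij}(\Lambda)=\int\mathbb E_{t,\vartheta}\big[\nabla_i^x\nabla_j^{x'}\Phi(V)\big]\Lambda(dx,dx').$$
Adding $y$ to $\xi_k$ shifts $V$ by $y(e_k-e_{k+1})$, with the convention $e_0=e_{n+1}=0$. This changes $\Phi$ by $(\nabla_k^y\nabla_{k+1}^{-y}+\nabla_k^y+\nabla_{k+1}^{-y})\Phi$.

Apply (4) to all the $\xi_k$ and $Z_k$. Since $\dot\rho$ is even, the first differences cancel against those coming from the term $2p\rho_{1-t}$ of the Lévy density. Therefore
$$\partial_tG=\sum_{k=1}^{n-1}T_{k,k+1}(\Lambda_1), \tag{7}$$
where $\Lambda_1$ is the image of $p\dot\rho(y)dy$ under $y\mapsto(y,-y)$.

**Step 3. Comparison of adjacent and distant pairs.** Let $K$ be smooth, even and supported in $[-1,1]$, with $\int K=1$ and vanishing moments of orders $1,\dots,2l-2$. For $b\in(0,1]$, set $K_{bd}=(bd)^{-1}K(\cdot/(bd))$ and
$$H=(1-d^2\partial^2)^lK_{bd}.$$
Then $f\star H=K_{bd}$, $\int H=1$ and $\|H\|_1\le Cb^{-2l}$. Let $\Lambda_2$ be the measure with density
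$$p\int H(x-y)H(x'+y)\dot\rho(y)dy .$$
Put $E=p^{5/4}h(h+p)^{-3/2}\ln^3(1/h)$. We claim that, for $k<n$ and $|i-j|\ge2$,
$$n|T_{k,k+1}(\Lambda_1)|\le C(\sqrt p+D+E), \tag{8}$$
$$n|T_{k,k+1}(\Lambda_1)-T_{ij}(\Lambda_2)|\le C\big(\sqrt p+Db^{2l-1}+Eb^{-4l}\big). \tag{9}$$

Both quantities inside the absolute values have the form $\int\Phi\,d\mathfrak m$, with $\mathfrak m$ as in Lemma 6.1. We have $|\Lambda|_\omega\le Cp$ in the first case and $|\Lambda|_\omega\le Cpb^{-4l}$ in the second. A second difference in two distinct coordinates annihilates every function that does not depend on both. So the marginals of order less than $2$ vanish, and we take $s=2$.

Here $\Gamma^2=2/(\sqrt p(h+p))$ and $n\ge n_h$. Hence $\Gamma\ln n/\sqrt n=o(1)$ and $np(\Gamma\ln n/\sqrt n)^3\le CE$. This accounts for the last terms of (8) and (9).

It remains to bound $\|\sigma_1\|_Q$ and $\|\sigma_1-\sigma_2\|_Q$. Here $\sigma_1$ is the marginal on $\{k,k+1\}$ of the measure representing $T_{k,k+1}(\Lambda_1)$, and $\sigma_2$ is the marginal on $\{i,j\}$ of the measure representing $T_{ij}(\Lambda_2)$. Use the notation
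$$[F_1,F_2;r](v,v')=\int F_1(v-y)F_2(v'+y)r(y)dy .$$
Let $P_Z$ be the law of $Z_1$ and let $F=P_Z\star\mu$. The pair $(V_k,V_{k+1})$ has density $[F,F;\mu]$, and the pair $(V_i,V_j)$ has density $P\otimes P$. Put $\tilde F=P\star H$. Since $\int\dot\rho=0$,
$$\sigma_1/p=[F,F;\mu\star\dot\rho]-[F\star\dot\rho,F;\mu]-[F,F\star\dot\rho;\mu],$$
$$\sigma_2/p=[\tilde F,\tilde F;\dot\rho]-(\tilde F\star\dot\rho)\otimes P-P\otimes(\tilde F\star\dot\rho).$$
Note that $F=P_Z\star O_t\star f$ and $\tilde F=P_Z\star O_t\star\tilde f$, where $\tilde f=\mu\star K_{bd}$.

*The four subtracted terms.* We have $\|\dot\rho\|_W\le Cp^{-1/2}$. By (W1) and (W3), the same bound holds for $F\star\dot\rho$ and $\tilde F\star\dot\rho$. The Cauchy–Schwarz inequality gives
$$[F\star\dot\rho,F;\mu]^2(v,v')\le P(v')\int(F\star\dot\rho)^2(v-y)F(v'+y)\mu(y)dy .$$
Using (6), $Q\ge cW$ and (W1), we see that each of the four terms has $\|\cdot\|_Q$-norm at most $Cp^{-1/2}$. They contribute at most $C\sqrt p$ to $\sigma_1$ and $\sigma_2$.

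*The two leading terms.* We bound their $\|\cdot\|_W$-norms. By (W3), the common factor $P_Z\star O_t$ can be dropped in both coordinates. By (W1) and Minkowski's inequality,
$$\|[F_1,F_2;r]\|_W\le CB^{-1}\|\omega F_1\|\,\|\omega F_2\|_1\,\|\omega^2r\|, \tag{10}$$
and the roles of $F_1$ and $F_2$ can be exchanged. By scaling,
$$\|\omega f\|_1+\|\omega\tilde f\|_1\le C,\qquad\|\omega f\|\le Cd^{-1/2},\qquad\|\omega^2\dot\rho\|\le Ch^{-1/2}.$$
The density $\mu$ is even and $\mathbb E[(\xi_1/h)^2\omega(\xi_1)^2]\le Cp$. A second order Taylor expansion therefore gives
$$\|\omega^2(\mu\star\dot\rho-\dot\rho)\|\le Cph^{-1/2}.$$
The density $f$ has $2l-1$ weak derivatives, with $\|\omega f^{(2l-1)}\|\le Cd^{-2l+1/2}$. Write $\tilde f-f=O_t\star(f\star K_{bd}-f)+(O_t\star f-f)$. Taylor's formula and the vanishing moments of $K$ give
$$\|\omega(\tilde f-f)\|\le C(b^{2l-1}+p)d^{-1/2}.$$
Inserting these bounds in (10), we obtain
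$$p\|[f,f;\mu\star\dot\rho]\|_W\le CD,\qquad p\big\|[f,f;\mu\star\dot\rho]-[\tilde f,\tilde f;\dot\rho]\big\|_W\le CD(b^{2l-1}+p).$$
As $Dp\le\sqrt p$, (8) and (9) are proved.

**Step 4. Choice of the parameters.** Suppose first that $\alpha>4/3$, that is $a>11/6$. Take $l=1$. Then $D\le Ch^{3\alpha/4-1}=o(1)$ and $E\le p^{3/4}\ln^3(1/h)=o(1)$. By (7) and (8), $G(1,0)-G(0,0)=o(1)$. Together with (5), the two-point argument ends the proof in this case.

From now on, $\alpha\le4/3$. Then $D\asymp h^{-\gamma}$, with $\gamma=\min(\alpha/4,\,1-3\alpha/4)\ge0$. Define $b$ by $b^{2l-1}=h^{\gamma+\alpha/100}$. As $(4l+2a+1)/(2l-1)\to2$ when $l\to\infty$, we can fix $l$, depending only on $a$, such that
$$b^{-(4l+2a+1)}\le h^{-2\gamma-\alpha/40}. \tag{11}$$
Then $Db^{2l-1}=o(1)$ and $\|\Lambda_2\|_1\le Cpb^{-4l}\le Ch^{\alpha/2-\alpha/40}=o(1)$. Since $p^{5/2}h\le(h+p)^{7/2}$, we also have
$$Eb^{-4l}\le CED^2h^{-\alpha/40}\le Cp^{1/4}h^{-\alpha/40}\ln^3(1/h)=o(1).$$
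So the right-hand side of (9) is $o(1)$.

There are $(n-1)(n-2)$ ordered pairs with $|i-j|\ge2$, and $|T_{ij}(\Lambda_2)|\le4\|\Lambda_2\|_1$ for all $i,j$. Averaging (9) over $k$ and over these pairs, and using (7), we get
$$\partial_tG-\frac1n\sum_{i,j=1}^nT_{ij}(\Lambda_2)=o(1). \tag{12}$$

**Step 5. A random Lévy density.** We now produce the second term of (12) by randomizing $\vartheta$. Let $H_y^\pm=H(\cdot-y)\pm H(\cdot+y)$. Let $\vartheta_t$ be the centered Gaussian element of $\mathbb H$ such that $\frac ph\vartheta_t(\cdot/h)$ has covariance function
$$\Sigma_t=\frac p{2n}\int\big\{H_y^+\otimes H_y^+\,\rho_{1-t}(y)+H_y^-\otimes H_y^-\,\rho_t(y)\big\}dy .$$
This is affine in $t$, and $\frac12\partial_t\Sigma_t=-\Lambda_2/n$.

The function $x\mapsto hH(hx)$ equals $(1-p\partial^2)^lK_{b\sqrt p}$. Its squared $\|\cdot\|_{(a)}$-norm is at most $Cb^{-4l}(b\sqrt p)^{-2a-1}$. By (11),
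$$\tau:=\sup_t\mathbb E\|\vartheta_t\|_{(a)}^2\le\frac{C}{np}\,b^{-4l-2a-1}p^{-\alpha-1}\le C\frac{n_h}n\,h^{2-\alpha^2-2\gamma-\alpha/40}.$$
For $\alpha\le1$, we have $2-\alpha^2-2\gamma\ge1/2$. For $1\le\alpha\le4/3$, this quantity equals $\alpha(3/2-\alpha)\ge2/9$. Since $\alpha/40\le1/30$,
$$\tau\le C(n_h/n)h^{1/6}. \tag{13}$$

Let $\chi(\vartheta)\in[0,1]$ be a smooth function of $\|\vartheta\|_{(a)}^2$, equal to $1$ for $\|\vartheta\|_{(a)}\le c_1/3$ and to $0$ for $\|\vartheta\|_{(a)}\ge c_1/2$. The function $\chi G$, extended by zero, is smooth on $\mathbb H$ with bounded derivatives. Realize $\vartheta_t$ as $\sqrt{1-t}\,\vartheta_0+\sqrt t\,\vartheta_1$, with $\vartheta_0$ and $\vartheta_1$ independent.

By Gaussian integration by parts, the derivative of $\mathbb E[\chi(\vartheta_t)G(t,\vartheta_t)]$ is the sum of two terms. The first is $\mathbb E[\chi\,\partial_tG]$. The second is one half of the expected Hessian of $\chi G$, contracted with the derivative of the covariance of $\vartheta_t$. By (4) applied twice, the part of the second term in which both derivatives fall on $G$ is $\mathbb E[\chi\sum_{i,j}T_{ij}(\frac12\partial_t\Sigma_t)]$. Therefore
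$$\frac{d}{dt}\mathbb E[\chi(\vartheta_t)G(t,\vartheta_t)]=\mathbb E\Big[\chi\cdot\Big(\partial_tG-\frac1n\sum_{i,j}T_{ij}(\Lambda_2)\Big)\Big]+\mathrm{Rem},$$
where Rem collects the terms containing a derivative of $\chi$.

By (4), the gradient of $G$ in $\vartheta$ has norm at most $Cn$. The derivative of the covariance has trace norm at most $2\tau$. By the equivalence of Gaussian moments and (13), for any fixed integer $j$,
$$|\mathrm{Rem}|\le Cn\tau\,\mathbb P(\|\vartheta_t\|_{(a)}>c_1/3)\le C_jn\tau^{j+1}\le C_jn_hh^{j/6}.$$
This is $o(1)$ when $j>6(2a+1)$. With (12), we conclude that
$$\mathbb E[\chi(\vartheta_1)G(1,\vartheta_1)]-\mathbb E[\chi(\vartheta_0)G(0,\vartheta_0)]=o(1),\qquad\mathbb E\chi(\vartheta_t)=1-o(1).$$

For $t=0$ and $t=1$, draw $\vartheta$ from the law of $\vartheta_t$ reweighted by $\chi$. This defines two priors on $\mathcal G\times\mathcal E_q$. Every symmetric test between them has a sum of error probabilities equal to $1-o(1)$. By (5), the two corresponding sets of functions $g$ are at distance at least $ch^a$. A symmetric estimator yields a symmetric test by choosing the nearer set. Its maximal risk is therefore at least $ch^{2a}=c\delta^{2a\kappa}$. □

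## 7. Appendix.

**Proof of (W1)–(W3).** The inequality $w(x-y)\le C(1+|y|)^6w(x)$ gives (W1), since $h\le1$ and $W(0)=cB$.

The first assertion of (W2) is clear at points $|x|\le h$. For $|x|>h$, use $w_h(x-y)\le Cw_h(x)$ when $|y|\le|x|/2$, and $w_{h'}(y)\le Cw_h(x)$ otherwise. It follows that $W^{\star j}\le C^jW$, and the exponential series gives the second assertion.

For (W3), let $z\le CW$ be the density part of the compound Poisson law. By the Cauchy–Schwarz inequality,
$$(z\star\sigma)^2\le(z\star W)\cdot\big(z\star(\sigma^2/W)\big)\le CW\cdot\big(z\star(\sigma^2/W)\big).$$
Divide by $W$ and integrate. □

**Proof of Lemma 6.1.** We combine the splitting technique of Nummelin (1978) with the decomposition of Hoeffding (1948).

*(a) A bound on all marginals.* We show that, for every $A$ and $x$,
$$\|\mathrm{Law}(V_A+x_A)\|_W\le(C\Gamma)^{|A|}\prod_{k\in A}\omega(x_k). \tag{14}$$
Condition on all the $Z_k'$ and all the $Y_k=d\lfloor\xi_k/d\rfloor$. The variables $\xi_k-Y_k$ are then independent, with densities at most $C/d$ on $[0,d)$.

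Given also the past up to time $k-1$, the variable $V_k+x_k$ has a density bounded by
$$Cd^{-1}1_{[y,y+d)}+CW(\cdot-y),\qquad y=Z_k'+Y_k-\xi_{k-1}+x_k .$$
By (W1), the $\|\cdot\|_W$-norm of this density is at most $C\Gamma\,\omega(Z_k')\omega(Y_k)\omega(Y_{k-1})\omega(x_k)$. By convexity, the same bound holds when the past is replaced by the earlier coordinates of $V_A$.

Integrate the coordinates one at a time, starting from the last. This bounds the norm of the conditional law of $V_A+x_A$ by the product of these quantities. Minkowski's inequality, independence and the moment bounds in (A) give (14).

*(b) Regeneration.* For $0\le4j\le n-3$, consider the independent groups of variables
$$(\xi_{4j},\dots,\xi_{4j+3},Z_{4j+1},Z_{4j+2},Z_{4j+3}).$$
The law of $Z_1$ dominates $cW(x)dx$. So, given noise values in $[-Rh,Rh]$, the laws of $V_{4j+1}$ and $V_{4j+3}$ dominate a fixed multiple of the uniform law on $[0,1]$.

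Using one auxiliary variable per group, we can therefore define independent events $\Omega_j$, of probability in $[c,1/2]$, with the following property. Given $\Omega_j$:

- the four noise values have the law of $\xi_1$ conditioned on $|\xi_1|\le Rh$;
- $Z_{4j+2}$ keeps its law;
- $V_{4j+1}$ and $V_{4j+3}$ are uniform on $[0,1]$;
- these seven variables are independent.

Discard the groups having an index within distance $s$ of $S$. Let $\mathcal F$ be generated by the remaining $\Omega_j$, and call the index $4j+2$ *free* when such an $\Omega_j$ occurs. Given $\mathcal F$, the free increments have density $Q$. They and the stretches of increments between them are all independent.

Let $I$ be the union of the maximal intervals of non-free indices that meet $S$. Outside an event of probability at most $Cn^{-(s+1)/2}$, there are $N\ge cn$ free indices and $|I|\le C\ln n$.

Define $\mathfrak m'$ like $\mathfrak m$, but with the conditional law given $\mathcal F$, so that $\mathfrak m=\mathbb E\mathfrak m'$. The exceptional event contributes at most $C|\Lambda|_\omega n^{-(s+1)/2}$. Outside it, $\mathfrak m'$ is the product of $\mathfrak m_I'\otimes Q^{\otimes N}$ and a probability measure. Hence
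$$\|\mathrm{Sym}\,\mathfrak m'\|_1\le\|\mathrm{Sym}(\mathfrak m_I'\otimes Q^{\otimes N})\|_1. \tag{15}$$

*(c) Conditional marginals.* The vector $V_A$ involves at most $2|A|$ groups. So its law given $\mathcal F$ is at most $C^{|A|}$ times its law. By (14) and $Q\ge cW$,
$$\|\mathfrak m_A'\|_Q\le(C\Gamma)^{|A|}|\Lambda|_\omega. \tag{16}$$

Next, $\mathfrak m_A'=\mathfrak m_A$ whenever $|A|\le s$. Indeed, let $A'$ be the union of the maximal intervals of $A$ that meet $S$. The vector $V_{A'}$ involves no retained group and shares no variable with $V_{A\setminus A'}$. Both $\mathfrak m_A$ and $\mathfrak m'_A$ are thus products of $\mathfrak m_{A'}$ with a probability measure. They coincide if $A'=A$, and both vanish otherwise.

If $|A|=s$ and $A\not\subset I$, then $\mathfrak m_A=\mathfrak m'_A$ has the factor $\mathfrak m'_{A\cap I}=0$, so it vanishes.

*(d) Orthogonal expansion.* Write
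$$\mathfrak m_I'=\sum_{A\subset I}\sigma_A\otimes Q^{\otimes(I\setminus A)},\qquad\sigma_A=\sum_{A'\subset A}(-1)^{|A\setminus A'|}\,\mathfrak m_{A'}'\otimes Q^{\otimes(A\setminus A')}.$$
For $\|\cdot\|_Q$, the function $\sigma_A$ is the orthogonal projection of $\mathfrak m_A'$ on the functions that integrate to zero in each coordinate. Thus $\|\sigma_A\|_Q\le\|\mathfrak m_A'\|_Q$. By (c), $\sigma_A=0$ for $|A|<s$ and $\sigma_A=\mathfrak m_A$ for $|A|=s$.

Put $N'=N+|I|$, and let $\sigma$ be a function on $\mathbb R^j$ that integrates to zero in each coordinate. Then $\mathrm{Sym}(\sigma\otimes Q^{\otimes(N'-j)})$ is the average of $\binom{N'}j$ orthogonal terms, each of norm $\|\mathrm{Sym}\,\sigma\|_Q$. Since $\|\cdot\|_1\le\|\cdot\|_Q$,
$$\|\mathrm{Sym}(\sigma\otimes Q^{\otimes(N'-j)})\|_1\le\binom{N'}{j}^{-1/2}\|\mathrm{Sym}\,\sigma\|_Q .$$
Applied in (15) to the sum of the terms with $|A|=s$, this gives the first term of the lemma.

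By (16) and $j!\ge j^{j/2}$, the other terms contribute at most
$$|\Lambda|_\omega\sum_{j=s+1}^{|I|}\binom{|I|}j\binom{N'}j^{-1/2}(C\Gamma)^j\le|\Lambda|_\omega\sum_{j>s}\Big(\frac{C\Gamma|I|}{\sqrt{N'}}\Big)^j\le C|\Lambda|_\omega\Big(\frac{\Gamma\ln n}{\sqrt n}\Big)^{s+1}.\qquad\square$$
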